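# Log-Concave Ambiguous Probabilistic Programs with a Normal Nominal Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

A chance constraint of level $\beta$ over a $\phi$-divergence ball of radius $\eta$ is equivalent to a pure chance constraint with a rescaled level. For many standard divergences, the new level is exponentially small in $1/\beta$ or is zero. In this paper we keep only the log-concave members of the ball. The nominal distribution is normal, in any dimension, and $\phi(t)$ grows at most like $t\log t$.

We show that a family of generalized Huber distributions determines the worst-case probability of every event, up to a constant factor and a power. Neither depends on the dimension, and the power can be taken arbitrarily close to one when $\eta$ is small. We then find the best rescaled level $\bar\beta$ to first order in the exponent as $\beta\to0$, uniformly in the dimension. It is $\exp(-(1+o(1))\log^2(1/\beta)/(2R^2))$ for fixed $\eta$, with an explicit constant $R$. It is $\beta^{(1+\alpha)^2/(4\alpha)+o(1)}$ for $\eta=\beta^\alpha$ with $0<\alpha<1$. For Kullback-Leibler balls with $\eta\ge1$ and a fixed covariance bound, $\sqrt{\log(1/\bar\beta)}-\sqrt\eta$ is of order $\log(1/\beta)$ for small $\beta$.

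## 1 Introduction

Many decision models control the probability that a loss $H(x,\xi)$ is positive, where $x\in X$ is the decision and $\xi$ is a $k$-dimensional random vector. Suppose the distribution of $\xi$ is only known to lie in an ambiguity set $\mathbb P$. A cautious decision maker then solves the ambiguous probability minimization problem (PM)

$$\underset{x\in X}{\text{minimize}}\ \ \sup_{P\in\mathbb P}P\{H(x,\xi)>0\}, \tag{1}$$

or the ambiguous chance constrained program (CCP)

$$\underset{x\in X}{\text{minimize}}\ \ h(x)\qquad\text{subject to}\quad \sup_{P\in\mathbb P}P\{H(x,\xi)>0\}\le\beta. \tag{2}$$

Hu et al. (2013) studied ambiguity sets defined by convex constraints on the likelihood ratio (LR) to a nominal distribution $P_0$. These include the $\phi$-divergence balls of Ben-Tal et al. (2013). They proved that Problem (1) is solved by the nominal PM, and that Problem (2) is a pure CCP under $P_0$ with a new confidence level $\bar\beta_0$. Related reductions appear in Jiang and Guan (2016) and Shapiro (2017).

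The new level is often too small to use. For the Kullback-Leibler (KL) ball with index of ambiguity $\eta$,

$$\bar\beta_0\le\beta e^{-\eta/\beta}. \tag{3}$$

For the Variation distance, the Hellinger distance and the Burg entropy, $\bar\beta_0=0$ once $\beta$ is small compared with $\eta$. Hu et al. (2013) noticed this conservativeness, and Deo and Murthy (2025) quantified its effect on costs. One remedy is to use a stronger discrepancy, such as a bound on the LR (Heinlein et al. 2024). Around a normal distribution, however, such a bound excludes every distribution with an exponential tail.

The worst case behind (3) has an LR that jumps by a huge factor at the boundary of the failure event. A modeler who doubts normality may still be willing to exclude such distributions. We do so by requiring log-concavity, a nonparametric condition that allows skewness, dependence and exponential tails.

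Shape conditions have mostly been combined with moment information; see, e.g., Li et al. (2019) and Grechuk and Zabarankin (2026). Combining log-concavity with a divergence raises new difficulties. The ambiguity set is not convex, so the duality argument of Hu et al. (2013) does not apply. Moreover, the worst-case probability now depends on the geometry of the event.

The closest earlier results come from convex geometry. For isotropic log-concave $P$ and standard normal $P_0$, the proof of Proposition 7 of Meckes and Meckes (2014) shows that the log-LR exceeds $t$ with probability at most $e^{-c\sqrt t}$ once $t\ge Ck\log(k+1)$; see also Marsiglietti and Pandey (2021). This already contains the order $\log^2(1/\beta)$, but the resulting confidence level is exponentially small in $k$. Milman (2009) proved that log-concave distributions close to a normal one have dimension-free exponential concentration. His theorem does not identify the best rate or bound the LR.

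Our main result, Theorem 1, describes the worst case for every event when $P_0$ is normal and $\phi(t)=O(t\log t)$. Up to a dimension-free factor and power, it suffices to consider LRs proportional to $\exp(\operatorname{dist}(z,G)^2/2)$, where $G$ is a set of large nominal probability. The power can be taken arbitrarily close to one when $\eta$ is small. When $G$ is a symmetric interval, these are the least favorable distributions of Huber (1964).

Under the same assumptions, Theorem 2 finds the best rescaled level as $\beta\to0$, including the constant in the exponent. For example, let $\eta=\sqrt\beta$. The level (3) is then below $e^{-1/\sqrt\beta}$, and the level for the Variation distance is zero. Under log-concavity both become $\beta^{9/8+o(1)}$, in every dimension. Theorem 3 treats large KL indexes under a covariance bound. None of the three theorems places a condition on $H$ beyond measurability.

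Section 2 studies the worst-case probability function and the two programs. Section 3 considers covariance information and other nominal distributions. Section 4 concludes, and the Appendix contains the longer proofs.

## 2 Log-Concave Ambiguous Probabilistic Programs

Log-concavity and $\phi$-divergences are invariant under invertible affine maps. We therefore take $P_0$ to be standard normal on $\Re^k$, with density $p_0$, except where stated otherwise. Let $\gamma$ and $\Phi$ be the univariate standard normal density and distribution function, and let $\bar\Phi=1-\Phi$.

A distribution $P$ is log-concave if it has a log-concave density $p$. Let $\Omega$ be the interior of its support. We write $L=p/p_0$ and $\ell=\log L$, with $L=0$ outside $\Omega$. The $\phi$-divergence is $D_\phi(P\|P_0)=\mathrm E_{P_0}[\phi(L)]$, and $D$ without a subscript is the KL divergence. The ambiguity set is

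$$\mathbb P=\{P\text{ log-concave}:\ D_\phi(P\|P_0)\le\eta\}. \tag{4}$$

**Assumption 1.** The function $\phi$ is finite and convex on $(0,\infty)$, with $\phi(1)=0$, $\phi(t)>0$ for $t\ne1$, and $\phi(t)=O(t\log t)$ as $t\to\infty$. With $\phi(0):=\phi(0+)$, the index satisfies $0<\eta<\eta_{\max}:=\phi(0)+\lim_{t\to\infty}\phi(t)/t$.

The number $\eta_{\max}$ is the largest possible value of the divergence. Adding a multiple of $t-1$ to $\phi$ does not change the divergence. After such a change, the assumption covers the KL divergence, Burg entropy, J-divergence, Hellinger distance, Variation distance and the $\chi^2$-distance with $\phi(t)=(t-1)^2/t$. It excludes superlinear powers such as $(t-1)^2$, for which $\bar\beta_0$ is already polynomial in $\beta$.

We use two consequences of Assumption 1. First, there is $\epsilon=\epsilon(\phi,\eta)\in(0,1)$ such that

$$D_\phi(P\|P_0)\le\eta\quad\Longrightarrow\quad d_{TV}(P,P_0):=\sup_A|P(A)-P_0(A)|\le1-\epsilon. \tag{5}$$

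Indeed, if $P_0(A)=u$ and $P(A)=w$, Jensen's inequality gives $D_\phi\ge u\phi(w/u)+(1-u)\phi(\frac{1-w}{1-u})$. This tends to $\eta_{\max}$ as $u\to0$ and $w\to1$.

Second, for $a>0$, convexity gives $c(a):=\inf\{\phi(t)/(1+t):|\log t|>a\}>0$. Hence every $P\in\mathbb P$ satisfies

$$P\{|\ell|>a\}+P_0\{|\ell|>a\}\le\eta/c(a). \tag{6}$$

We also use two isoperimetric facts. For a closed set $F$, let $d_F$ be the distance to $F$ and let $F^r=\{d_F\le r\}$. The Gaussian isoperimetric inequality (Borell 1975) states that

$$P_0(F^r)\ge\Phi\big(\Phi^{-1}(P_0(F))+r\big). \tag{7}$$

Let $\sigma(P)$ be the reciprocal Cheeger constant of $P$. It is the least $\sigma$ such that every set of probability $u$ has Minkowski boundary measure at least $\min\{u,1-u\}/\sigma$. The function $u(r)=P(F^r)$ then satisfies $u'\ge u(1-u)/\sigma(P)$ almost everywhere, and integration gives

$$r\le\sigma(P)\log\frac1{P(F)(1-P(F^r))}. \tag{8}$$

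By Theorem 5.5 of Milman (2009), if $P$ is log-concave and $d_{TV}(P,P_0)\le1-\epsilon$, then $\sigma(P)$ is bounded by a constant depending only on $\epsilon$.

### 2.1 Geometry of the Likelihood Ratio

The function $\ell(z)-|z|^2/2$ is concave on $\Omega$. The next lemma says that such a function can be large, on a set of appreciable probability, only at a distance from most of the distribution. Its proof is in the Appendix.

**Lemma 1.** *Let $P$ be log-concave, let $\Lambda>0$, and let $f:\Omega\to\Re$ be such that $f(z)-\Lambda|z|^2/2$ is concave. Let $a>0$, $b>1$ and $\delta\in(0,1)$, with $P\{f>a\}\le\delta$. Let $B\subset\Omega\cap\{f\ge t\}$ be compact with $P(B)>0$, and put*

$$s=3+\frac{\log^+(\delta/P(B))}{\log b}.$$

*For every $r>0$ with $\Lambda r^2/2<t-2as$, there is a compact $F\subset B$ such that*

$$P(F)\ge(1-1/b)P(B),\qquad P(F^r)\le b^2\delta+P\{f<-a\}.$$

We mostly take $b=e$ and $P\{|f|>a\}\le\delta$. The conclusion then gives $P(F)\ge P(B)/2$ and $P(F^r)\le9\delta$.

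A first consequence is a rough tail bound. We state it for a general nominal distribution, for use in Section 3.2.

**Lemma 2.** *Let $P_0$ have a positive density with $\log p_0(z)+\Lambda|z|^2/2$ convex, where $\Lambda>0$. Let $P$ be log-concave with $d_{TV}(P,P_0)\le1-\epsilon$. If $P\{\ell\ge t\}\ge w>0$, then*

$$t\le C(1+\Lambda\sigma(P)^2)\log^2(e/w),$$

*where $C$ depends only on $\epsilon$.*

*Proof.* Let $a=\log(8/\epsilon)$. Both $P\{\ell<-a\}$ and $P_0\{\ell>a\}$ are at most $e^{-a}=\epsilon/8$. Thus $P\{\ell>a\}\le\delta:=1-7\epsilon/8$.

Apply Lemma 1 to $f=\ell$, with $b^2=1+\epsilon/4$ and a compact set $B$ with $P(B)\ge w/2$. Then $s\le C\log(e/w)$. Every $r$ allowed in the lemma yields a set with $P(F)\ge w/C$ and $P(F^r)\le1-\epsilon/2$. By (8), every such $r$ is at most $C\sigma(P)\log(e/w)$. This bounds $t-2as$ and proves the lemma. □

In particular, for the set (4) and any $\delta>0$, there is $a=a(\phi,\eta,\delta)$ such that $P\{|\ell|>a\}\le\delta$ for all $k$ and all $P\in\mathbb P$.

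### 2.2 Worst-Case Probability Function

For a closed set $G$, define the *generalized Huber distribution* $P_G$ by the density

$$p_G(z)=Z_G^{-1}e^{d_G(z)^2/2}p_0(z),$$

where $Z_G$ is the normalizing constant.

**Proposition 1.** *Suppose that Assumption 1 holds, $\rho\ge1$ and $P_0(G)\ge\Phi(\rho)$. Then $1\le Z_G\le2$, the distribution $P_G$ is log-concave, and $D_\phi(P_G\|P_0)\le C_\phi e^{-\rho^2/2}$, where $C_\phi$ depends only on $\phi$.*

*Proof.* The function $|z|^2/2-d_G(z)^2/2=\sup_{y\in G}\{z\cdot y-|y|^2/2\}$ is convex, which gives log-concavity. By (7), $P_0\{d_G>u\}\le\bar\Phi(\rho+u)$ for $u\ge0$. Hence, for nondecreasing $g$ with $g(0)=0$,

$$\mathrm E_{P_0}[g(d_G)]\le\gamma(\rho)\int_0^\infty g(u)e^{-\rho u-u^2/2}\,du.$$

Taking $g(u)=e^{u^2/2}-1$ gives $1\le Z_G\le1+\gamma(\rho)$. The LR lies between $1/Z_G$ and $e^{d_G^2/2}$, so

$$\phi(L)\le\phi(1/Z_G)+\phi(e^{d_G^2/2}).$$

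The first term is at most $2\phi(1/2)\gamma(\rho)$ by convexity. For the second, take $g(u)=\phi(e^{u^2/2})\le C(1+u^2)e^{u^2/2}$. □

From now on, $\rho$ is the smallest number at least $1$ with $C_\phi e^{-\rho^2/2}\le\eta$. Thus $\rho^2=2\log(1/\eta)+O(1)$ as $\eta\to0$. For a Borel set $A$, define

$$\Pi(A)=\sup_{P\in\mathbb P}P(A),\qquad \Gamma(A)=\sup_{G:\,P_0(G)\ge\Phi(\rho)}\mathrm E_{P_0}\big[\mathbb 1_A\,e^{d_G^2/2}\big]. \tag{9}$$

The function $\Gamma$ involves only the nominal distribution and Euclidean distance. Our main result says that it determines the worst-case probability $\Pi$ up to a power.

**Theorem 1.** *Suppose that $P_0$ is standard normal, the ambiguity set is (4), and Assumption 1 holds.*

*(i) There are $\theta\in(0,1)$ and $C$, depending only on $\phi$ and $\eta$, such that for every $k$ and every Borel set $A\subset\Re^k$,*

$$\tfrac12\Gamma(A)\le\Pi(A)\le C\,\Gamma(A)^\theta. \tag{10}$$

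*(ii) For every $\theta\in(0,1)$, there are $\eta_0>0$ and $C$, depending only on $\phi$ and $\theta$, such that (10) holds for all $\eta\le\eta_0$.*

*Proof.* The lower bound follows from Proposition 1. For the upper bound, fix $P\in\mathbb P$ with $P(A)>0$. Suppose that $a>0$, $\delta\in(0,1)$ and $\Delta\ge0$ satisfy

$$P\{|\ell|>a\}\le\delta,\qquad\text{and}\qquad P(E)\le9\delta\ \Longrightarrow\ P_0(E)\le\bar\Phi(\rho-\Delta) \tag{11}$$

for all Borel sets $E$. We choose these numbers at the end.

We first find a part of $A$ on which the LR is nearly constant. Let $A_0=A\cap\{\ell<1\}$, and let $A_j=A\cap\{j\le\ell<j+1\}$ for $j\ge1$. Since $\sum_{j\ge0}(j+1)^{-2}<2$, there are an index $j$ and a compact $B\subset A_j\cap\Omega$ with

$$P(B)\ge\frac{P(A)}{2(j+1)^2}.$$

Put $y=3+\log(1/P(B))$. Lemma 2 and Milman's theorem give $j\le Ky^2$, where $K$ depends only on $\epsilon$ in (5). It follows that $y\le\log(1/P(A))+4\log y+C(K)$, and therefore

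$$y\le(1+a)\log(1/P(A))+C(a,K). \tag{12}$$

Define $r\ge0$ by $r^2/2=(j-2ay-1)^+$, so that $r\le\sqrt{2K}\,y$. If $r>0$, apply Lemma 1 with $f=\ell$, $t=j$ and $b=e$, noting that $s\le y$. We obtain $F\subset B$ with $P(F)\ge P(B)/2$ and $P(F^r)\le9\delta$. If $r=0$, let $F=B$. In both cases $\ell<j+1$ on $F$, so

$$e^{r^2/2}P_0(F)\ge e^{j-2ay-1}\,e^{-j-1}\,P(B)/2\ge e^{-(1+2a)y}. \tag{13}$$

We now construct $G$. If $r>\Delta$, let $G=\{d_F\ge r-\Delta\}$. By (11) and (7), $P_0(F^{r-\Delta})\le\bar\Phi(\rho)$, so $P_0(G)\ge\Phi(\rho)$. If $r\le\Delta$, let $G=\Re^k$. In both cases $G$ is admissible in (9), and $d_G\ge(r-\Delta)^+$ on $F$. By (13),

$$\Gamma(A)\ge e^{r^2/2-r\Delta}P_0(F)\ge\exp\big(-(1+2a+\sqrt{2K}\Delta)\,y\big).$$

Together with (12), this gives $P(A)\le C\,\Gamma(A)^\theta$, where $C$ depends only on $a$ and $K$, and

$$1/\theta=(1+a)(1+2a+\sqrt{2K}\Delta).$$

It remains to arrange (11). For part (i), let $\delta=\epsilon/18$ and choose $a$ as after Lemma 2. If $P(E)\le9\delta$, then $P_0(E)\le1-\epsilon/2$ by (5). Thus $\Delta=\rho-\Phi^{-1}(\epsilon/2)$ works.

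For part (ii), fix $a\in(0,1/4)$ and let $\delta=\eta/c(a)$. By (6), $d_{TV}(P,P_0)\le a+\delta\le1/2$ for small $\eta$, so $K$ is an absolute constant. Also by (6), $P(E)\le9\delta$ implies $P_0(E)\le(1+9e^a)\delta$. We may therefore take

$$\Delta=\big(\rho-\bar\Phi^{-1}((1+9e^a)\delta)\big)^+.$$

Both terms equal $\sqrt{2\log(1/\eta)}+o(1)$, so $\Delta\to0$ as $\eta\to0$. Choosing first $a$ and then $\eta_0$ small brings the exponent as close to $1$ as desired. Any smaller exponent also works, since $\Gamma\le2$. □

In Hu et al. (2013), the adversary raises the LR on the failure event wherever that event lies. Under log-concavity the adversary needs room. Up to the loss allowed in (10), gaining a factor $e^{r^2/2}$ on a set requires its whole $r$-neighborhood to be rare under $P_0$.

Half-spaces leave the most room. Suppose that $P_0(A)\le\bar\Phi(u)$ with $u\ge\rho$. By (7), $d_G$ is stochastically dominated by $(N-\rho)^+$, where $N$ is standard normal. Integrating the upper quantiles gives

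$$\Gamma(A)\le\int_u^\infty e^{(v-\rho)^2/2}\gamma(v)\,dv=\frac{e^{\rho^2/2-\rho u}}{\rho\sqrt{2\pi}}. \tag{14}$$

Equality holds for $A=\{z_1>u\}$, with $G=\{z_1\le\rho\}$.

### 2.3 Ambiguous Probability Minimization

Write $A_x=\{z:H(x,z)>0\}$. The two sides of (10) give the following result.

**Corollary 1.** *Under the assumptions of Theorem 1, let $v^*$ be the optimal value of Problem (1). If $x^*$ minimizes $\Gamma(A_x)$ over $X$, then $\Pi(A_{x^*})\le C(2v^*)^\theta$.*

The nominal PM has no such guarantee. Fix $\eta$ and consider two events. The first is a half-space of small nominal probability $\kappa$. By (10) and (14), its worst-case probability is at least $\exp(-O(\sqrt{\log(1/\kappa)}))$.

The second is a periodic union of slabs that occupies a fraction $2\kappa$ of each period in the coordinate $z_1$. The first marginals of members of $\mathbb P$ are log-concave. Their densities are uniformly bounded by (5), because a univariate log-concave density with maximum $M$ has variance at most $1/M^2$. For a short enough period, every member of $\mathbb P$, including $P_0$, therefore gives this event probability between $3\kappa/2$ and $3\kappa$. The nominal PM selects the half-space, although its worst-case probability exceeds every fixed power of $\kappa$ as $\kappa\to0$.

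### 2.4 Ambiguous Chance Constrained Program

Define

$$\bar\beta=\inf\{P_0(A):\ \Pi(A)>\beta\}. \tag{15}$$

Since $P_0$ has no atoms and every $P\in\mathbb P$ has a density, $P_0(A)\le\bar\beta$ implies $\Pi(A)\le\beta$. Thus $\bar\beta$ is the largest level at which the pure CCP is a safe replacement for Problem (2) for all loss functions. Splitting an event according to whether $\ell\ge t$ shows that

$$\sup_{P\in\mathbb P}P\{\ell\ge t\}\le\beta/2\quad\Longrightarrow\quad\bar\beta\ge\beta e^{-t}/2. \tag{16}$$

For fixed $\eta$, the behavior of $\bar\beta$ is governed by a one-dimensional family. For $\lambda>0$ and $c\le\lambda$, consider the log-concave density

$$q_{\lambda,c}(u)=\frac1Z\begin{cases}\gamma(u),&u\le c,\\ \gamma(c)e^{-\lambda(u-c)},&u>c,\end{cases}\qquad Z=\Phi(c)+\frac{\gamma(c)}\lambda.$$

Let $R$ be the slowest decay rate that the ball allows within this family:

$$R=R(\phi,\eta)=\inf\{\lambda>0:\ D_\phi(q_{\lambda,c}\|\gamma)\le\eta\text{ for some }c\le\lambda\}. \tag{17}$$

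Proposition 1 gives $R\le\rho$. The hazard rate of $q_{\lambda,c}$ increases to $\lambda$, so $q_{\lambda,c}\le\lambda$. Its total variation distance from $\gamma$ thus tends to $1$ as $\lambda\to0$, and (5) gives $R>0$.

The next proposition shows that small sets expand at essentially this rate under every member of $\mathbb P$, in every dimension. Its proof is in the Appendix.

**Proposition 2.** *Under the assumptions of Theorem 1, let $0<\lambda<R$. There is $v\in(0,1)$, depending only on $\phi$, $\eta$ and $\lambda$, with the following property. For every $k$, $P\in\mathbb P$, compact $F$ and $r>0$,*

$$P(F^r)\le v\quad\Longrightarrow\quad P(F^r)\ge e^{\lambda r}P(F).$$

**Theorem 2.** *Suppose that $P_0$ is standard normal, the ambiguity set is (4), and Assumption 1 holds. The following statements hold as $\beta\to0$, uniformly in $k\ge1$.*

*(i) If $\eta$ is fixed, then*

$$\log\frac1{\bar\beta}=(1+o(1))\,\frac{\log^2(1/\beta)}{2R^2}.$$

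*(ii) If $\eta=\beta^\alpha$ for a fixed $\alpha\in(0,1)$, then*

$$\bar\beta=\beta^{(1+\alpha)^2/(4\alpha)+o(1)}.$$

*Both statements remain true if the infimum in (15) is restricted to half-spaces.*

*Proof.* (i) Fix $\lambda\in(0,R)$ and take $v$ from Proposition 2. Choose $a$ so that $P\{|\ell|>a\}\le v/9$ for all $k$ and $P\in\mathbb P$. Suppose that $P\{\ell\ge t\}>\beta/2$, and apply Lemma 1 with $b=e$ and $P(B)\ge\beta/2$.

Every allowed $r$ yields a set with $P(F)\ge\beta/4$ and $P(F^r)\le v$. Proposition 2 then gives $r\le\log(4/\beta)/\lambda$. Consequently,

$$t\le 2a\big(3+\log(2/\beta)\big)+\frac{\log^2(4/\beta)}{2\lambda^2}.$$

Applying (16) and letting $\lambda\uparrow R$ gives the upper bound on $\log(1/\bar\beta)$.

Conversely, choose $q_{\lambda,c}$ admissible in (17), with $\lambda$ arbitrarily close to $R$. Its product with $k-1$ standard normal distributions belongs to $\mathbb P$. It gives probability $2\beta$ to the half-space $\{z_1>u\}$, where $u=\log(1/\beta)/\lambda+O(1)$. Thus $\log(1/\bar\beta)\ge-\log\bar\Phi(u)\ge u^2/2$.

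(ii) For a fixed $w>\alpha$, let $u_w=(w\log(1/\beta)+\rho^2/2)/\rho$. Since $\rho^2=2\alpha\log(1/\beta)+O(1)$, we have $u_w\ge\rho$ for small $\beta$, and

$$\bar\Phi(u_w)=\beta^{(w+\alpha)^2/(4\alpha)+o(1)}.$$

At $u=u_w$, the right side of (14) is $\beta^w/(\rho\sqrt{2\pi})$.

If $w>1$, apply Theorem 1(ii) with $\theta>1/w$. For small $\beta$, every event with $P_0(A)\le\bar\Phi(u_w)$ has $\Pi(A)\le C\beta^{w\theta}\le\beta$. Hence $\bar\beta\ge\bar\Phi(u_w)$.

If $\alpha<w<1$, the lower bound in (10) gives $\Pi(\{z_1>u_w\})>\beta$ for small $\beta$. Hence $\bar\beta\le\bar\Phi(u_w)$. Letting $w\to1$ proves (ii).

Both upper bounds on $\bar\beta$ used half-spaces, which proves the last statement. □

Suppose that $H(x,\cdot)$ is affine. By rotation invariance, $\Pi(A_x)$ is then a nondecreasing, lower semicontinuous function of $P_0(A_x)$. Problem (2) is therefore exactly a pure CCP, and Theorem 2 gives the asymptotics of its level.

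The improvement also matters for computation. For a convex program in $d$ variables, the scenario approach uses $O(d/\bar\beta)$ nominal samples at a fixed reliability (Campi and Garatti 2008). Under (3), this number is exponential in $\eta/\beta$. Under Theorem 2, it is quasi-polynomial in $1/\beta$ for fixed $\eta$, and polynomial for $\eta=\beta^\alpha$.

#### 2.4.1 Computing the Constant

For any $\phi$, (17) is a problem in two scalar variables. For the KL divergence it reduces to one equation. Let $m=\gamma(c)/(\lambda Z)$ be the mass of the exponential piece, and let $g=(c-\lambda+1/\lambda)/\lambda$. Direct integration and differentiation give

$$D(q_{\lambda,c}\|\gamma)=-\log Z+mg,\qquad\frac{\partial}{\partial c}D(q_{\lambda,c}\|\gamma)=g\,m(1-m)(\lambda-c).$$

The minimum over $c\le\lambda$ is thus attained at $c=\lambda-1/\lambda$, where $g=0$. Along this curve $dZ/d\lambda=\gamma(c)/\lambda^4>0$, and $Z$ increases from $0$ to $1$. Hence $R$ is the unique root of

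$$\Phi(R-1/R)+\gamma(R-1/R)/R=e^{-\eta}.$$

Table 1: The Constant $R$ for the KL Divergence

| index of ambiguity $\eta$ | 1 | 0.1 | 0.05 | 0.01 |
|---|---|---|---|---|
| $R$ | 0.52 | 1.02 | 1.19 | 1.60 |

## 3 Other Ambiguity Sets

This section adds a bound on the covariance matrix. Let $C_{\rm Poi}(P)$ be the least constant such that $\operatorname{Var}_P f\le C_{\rm Poi}(P)\,\mathrm E_P|\nabla f|^2$ for all locally Lipschitz $f$.

We use the recently proved Kannan-Lovász-Simonovits conjecture (see Bizeul et al. 2026, Theorem 1.1), together with the equivalence of the Poincaré and Cheeger inequalities (Milman 2009, Theorem 1.5). They give an absolute constant $C$ such that every log-concave $P$ with $\operatorname{Cov}(P)\preceq\omega I$ satisfies

$$C_{\rm Poi}(P)\le C\omega,\qquad\sigma(P)^2\le C\omega. \tag{18}$$

Section 2 does not depend on (18).

### 3.1 Covariance Constrained Ambiguity Set

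When many coordinates are slightly misspecified, the KL index can be large. In (3), a large index is multiplied by $1/\beta$ in the exponent. The following inequality, proved in the Appendix, shows that the log-LR of a log-concave distribution fluctuates only on the scale $\sqrt\eta$ when its covariance is bounded.

**Proposition 3.** *If $P_0$ is standard normal and $P$ is log-concave, then*

$$\operatorname{Var}_P(\ell)\le4\big(2+C_{\rm Poi}(P)\big)D(P\|P_0).$$

**Theorem 3.** *Let $P_0$ be standard normal, $\eta\ge1$, $\omega\ge1$ and $0<\beta\le1/3$. Suppose that the ambiguity set consists of the log-concave $P$ with $D(P\|P_0)\le\eta$ and $\operatorname{Cov}(P)\preceq\omega I$. Define $\bar\beta$ by (15) for this set. There is an absolute constant $C$ such that, for every $k$,*

$$\sqrt\eta+\tfrac12\log\frac1\beta-2\ \le\ \sqrt{\log\frac1{\bar\beta}}\ \le\ \sqrt\eta+C\sqrt\omega\,\log\frac1\beta.$$

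*Proof.* Fix $P$ in the ambiguity set and let $f=\ell-D(P\|P_0)$. By Proposition 3, (18) and Chebyshev's inequality, $P\{|f|>a\}\le1/18$ for $a=C\sqrt{\omega\eta}$.

Suppose that $P\{f\ge t\}>\beta/2$, and apply Lemma 1 with $b=e$. Every allowed $r$ yields $P(F)\ge\beta/4$ and $P(F^r)\le1/2$, so $r\le\sigma(P)\log(8/\beta)$ by (8). Therefore

$$t\le2a\big(3+\log(2/\beta)\big)+C\omega\log^2(8/\beta).$$

By (16),

$$\log(1/\bar\beta)\le\eta+C\sqrt{\omega\eta}\log(1/\beta)+C\omega\log^2(1/\beta),$$

which proves the upper bound.

For the lower bound, let the first coordinate be Laplace with variance $1$ and mean $\sqrt{2(\eta-1)}$. Let the other coordinates be independent standard normal. The KL divergence is $\eta-1+\frac12\log(\pi/e)\le\eta$. Put

$$u=\sqrt{2(\eta-1)}+\log(1/(3\beta))/\sqrt2.$$

The event $\{z_1>u\}$ has probability $3\beta/2$, and its nominal probability is at most $e^{-u^2/2}$. Hence $\sqrt{\log(1/\bar\beta)}\ge u/\sqrt2$, which implies the lower bound. □

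For fixed $\beta$ and $\omega$, Theorem 3 gives $\log(1/\bar\beta)=(1+o(1))\eta$ as $\eta\to\infty$. On the square-root scale, the contributions of ambiguity and risk add.

### 3.2 Other Nominal Distributions

For continuous data, Hu et al. (2013) suggested a kernel density estimator as the nominal distribution. For a normal kernel with covariance $\Lambda^{-1}I$, the function $\log p_0(z)+\Lambda|z|^2/2$ is convex, because it is the logarithm of a sum of exponentials of affine functions. Lemma 2, (5), (16) and (18) give the following result.

**Corollary 2.** *Let $P_0$ have a positive density with $\log p_0(z)+\Lambda|z|^2/2$ convex, where $\Lambda>0$, and let Assumption 1 hold. There is $C=C(\phi,\eta)$ with the following property. For every log-concave $P$ with $D_\phi(P\|P_0)\le\eta$ and $\operatorname{Cov}(P)\preceq\omega I$, and every $\beta\in(0,1)$,*

$$P_0(A)\le\exp\big(-C(1+\Lambda\omega)\log^2(e/\beta)\big)\quad\Longrightarrow\quad P(A)\le\beta.$$

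Log-concavity of $P_0$ cannot replace the smoothness condition. Let $P$ be uniform on $[0,1]$. Let $p_0(u)$ be proportional to $\exp(-\eta(u-1+2\beta)^+/(2\beta^2))$ on $[0,1]$, with $\beta\le1/3$. Then $D(P\|P_0)\le\eta$. The interval $[1-\beta,1]$ has probability $\beta$ under $P$ and at most $e^{-\eta/(2\beta)}$ under $P_0$.

## 4 Conclusions

We have studied divergence balls around a normal distribution under a log-concavity constraint. For divergences growing at most like $t\log t$, generalized Huber distributions describe the worst case for every event, up to a dimension-free factor and power. The best rescaled confidence level is quasi-polynomial for a fixed index and polynomial for a polynomially small index. Its leading exponent is attained by half-spaces. The extreme conservativeness of the unrestricted model is thus caused by distributions that are not log-concave.

We have not obtained an exact formula for $\bar\beta$ at a given $\beta$, numerical values for the constants in (10), or an efficient way to evaluate $\Gamma$ for a general event. Whether half-spaces are exactly extremal in (15) remains open.

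## A Appendix

### A.1 Proof of Lemma 1

We use two known results.

The first is Strassen's (1965) theorem, in the form obtained by adding a remote atom to each measure to equalize the masses. Let $\mu$ and $\nu$ be finite measures with bounded support, and suppose that $\nu(F^c)+\mu(F^r)\ge w$ for every closed $F$. Then some measure of mass $w$ on $\{(y,z):|y-z|\le r\}$ has marginals at most $\mu$ and $\nu$.

The second is displacement convexity (McCann 1997; Ambrosio et al. 2008, Propositions 9.3.2 and 9.3.9). Let $P$ be log-concave, and let $(Y_0,Y_1)$ be an optimal coupling for the cost $|y-z|^n$, where $1<n<\infty$. Then the KL divergence from the law of $Y_\tau=(1-\tau)Y_0+\tau Y_1$ to $P$ is convex in $\tau\in[0,1]$.

Our choice of $\tau$ below is in the spirit of the dilation inequality of Nazarov et al. (2003).

*Proof.* Let $S=\Omega\cap B^r\cap\{f\ge-a\}$, and define

$$\mu=P(\cdot\cap S)/(b^3\delta),\qquad\nu=P(\cdot\cap B)/P(B).$$

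Suppose the conclusion fails. Then every compact $F\subset B$ satisfies $\nu(F^c)>1/b$ or $\mu(F^r)>1/b$. The same holds for every closed $F$, by considering $F\cap B$.

Apply Strassen's theorem with $w=1/b$ and normalize. We obtain probability measures $\mu'$ on $S$ and $\nu'$ on $B$ that can be coupled within distance $r$ and satisfy

$$\mu'\le\frac{P}{b^2\delta},\qquad\nu'\le\frac{bP}{P(B)}.$$

Let $(Y_0,Y_1)$ be an optimal coupling of $\mu'$ and $\nu'$ for the cost $|y-z|^n$. Then $\mathrm E|Y_0-Y_1|^n\le r^n$. Put $\tau=1/s$. By displacement convexity,

$$D(\operatorname{law}(Y_\tau)\|P)\le\log\frac1{b^2\delta}+\tau\log\frac{b^3\delta}{P(B)}\le\log\frac1\delta-\log b.$$

Let $u=\Pr\{f(Y_\tau)>a\}$. By Jensen's inequality, the left side is at least $u\log(u/\delta)+(1-u)\log(1-u)$. This expression tends to $\log(1/\delta)$ as $u\to1$. Hence $\Pr\{f(Y_\tau)\le a\}\ge c$ for some $c>0$ that depends only on $b$ and $\delta$.

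On this event, concavity of $f-\Lambda|z|^2/2$ gives

$$a\ge f(Y_\tau)\ge-(1-\tau)a+\tau t-\tfrac12\Lambda\tau(1-\tau)|Y_0-Y_1|^2.$$

Thus $|Y_0-Y_1|\ge r_1$ on the event, where $\Lambda r_1^2/2=t-2as$ and $r_1>r$. We conclude that $c\,r_1^n\le r^n$ for every $n>1$. This is false for large $n$. □

### A.2 Proof of Proposition 2

We use the localization method of Lovász and Simonovits (1993), in the form given by Fradelizi and Guédon (2004, Theorem 2). Let $K$ be a convex body, and let $f_1,f_2$ be bounded upper semicontinuous functions on $K$ with positive integrals. Then there is a probability measure $\nu$ on $K$ with $\int f_1\,d\nu\ge0$ and $\int f_2\,d\nu>0$. It is either a point mass or has a log-affine density on a segment.

*Proof.* For an integrable $q\ge0$ on $\Re$, write $\bar q(u)=\int_u^\infty q$. Let $\mathcal C$ be the convex cone of such functions with $q\le\lambda\bar q$ almost everywhere. For $q\in\mathcal C$, the function $e^{\lambda u}\bar q(u)$ is nondecreasing. We abbreviate $q_c=q_{\lambda,c}$.

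*Step 1: a one-dimensional comparison.* We claim that for each probability density $q\in\mathcal C$, there is $c\le\lambda$ such that

$$\int\chi(q_c/\gamma)\gamma\le\int\chi(q/\gamma)\gamma\quad\text{for all convex Lipschitz }\chi. \tag{19}$$

Let $c'=2\lambda-c$. The ratio $q_c/\gamma$ equals $1/Z$ up to $c$. It falls and then returns to $1/Z$ on $[c,c']$, and it increases after $c'$. Consider the continuous function

$$c\ \mapsto\ e^{\lambda c'}\big(\bar q(c')-\bar q_c(c')\big)=e^{\lambda c'}\bar q(c')-e^{\lambda c}\bar q_c(c).$$

It is positive for very negative $c$, since the first term is bounded away from zero and the second vanishes. If it is nonnegative at $\lambda$, choose $c=\lambda$. Otherwise choose a root.

In both cases $\bar q\ge\bar q_c$ on $[c',\infty)$. If $c<\lambda$, then for almost every $u\in(c,c')$,

$$q(u)\le\lambda\bar q(u)\le\lambda\bar q(c')e^{\lambda(c'-u)}=q_c(u).$$

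For $t\ge1/Z$, the set $\{q_c>t\gamma\}$ is a half-line inside $[c',\infty)$. Hence $\int(q-t\gamma)^+\ge\int(q_c-t\gamma)^+$.

For $t<1/Z$, the set $\{q_c<t\gamma\}$ lies in $(c,c')$. Hence $\int(t\gamma-q)^+\ge\int(t\gamma-q_c)^+$. This is equivalent to the previous inequality, because $q$ and $q_c$ have the same mass.

Every convex Lipschitz function on $[0,\infty)$ is an affine function plus a positive mixture of the functions $(\cdot-t)^+$. This proves (19).

*Step 2: a constraint suitable for localization.* Let $\phi_M(t)=\inf_{u\ge0}\{\phi(u)+M|t-u|\}$. These functions are convex and $M$-Lipschitz, and they increase to $\phi$.

Choose $\eta_1\in(\eta,\eta_{\max})$, and choose $M_0$ such that the value of $\eta_{\max}$ for $\phi_{M_0}$ exceeds $\eta_1$. As $c\to-\infty$, we have $d_{TV}(q_c,\gamma)\to1$. The argument for (5) therefore gives $D_{\phi_M}(q_c\|\gamma)>\eta_1$ for all $M\ge M_0$ and all $c$ below some $c_0$.

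On $[c_0,\lambda]$, the continuous functions $c\mapsto D_{\phi_M}(q_c\|\gamma)$ increase with $M$. Their limit exceeds $\eta$ at every point, because $\lambda<R$. By compactness, we can fix $M$ with $\inf_{c\le\lambda}D_{\phi_M}(q_c\|\gamma)>\eta$.

Define the finite convex function

$$J(u)=\inf\Big\{\int\phi_M(q/\gamma)\gamma:\ q\in\mathcal C,\ \int q=u\Big\},\qquad u\ge0.$$

By (19), $\epsilon_1:=(J(1)-\eta)/3$ is positive. Let $g$ be a subgradient of $J$ at $1$, and put

$$\psi(t)=J(1)+g(t-1)-\phi_M(t).$$

Since $J(0)=\phi_M(0)$, we have $\psi(0)\le0$. It follows that $\psi(t)\le C_1t$ with $C_1=|g|+M$, and that every $P\in\mathbb P$ satisfies

$$\int_\Omega\psi(L)p_0\ge\mathrm E_{P_0}[\psi(L)]\ge3\epsilon_1.$$

*Step 3: localization.* Set

$$v_1=\min\{1/4,\ \epsilon_1/(4M)\},\qquad v=\min\{1/2,\ \epsilon_1v_1/C_1\}.$$

Suppose that $P(F^r)\le v$ and $P(F^r)<e^{\lambda r}P(F)$. Let $U=\{d_F<r\}$, and define

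$$f_1=\psi(L)p_0-\epsilon_1p-(\epsilon_1/v)\,p\,\mathbb 1_U,\qquad f_2=(e^{\lambda r}\mathbb 1_F-\mathbb 1_U)\,p.$$

Both functions are upper semicontinuous and integrable on $\Omega$, with positive integrals. The integrals stay positive on a large enough convex body $K\subset\Omega$.

Take $\nu$ from the localization theorem, and rescale it so that $P'=p\nu$ is a probability measure. Let $Q'=p_0\nu$, and let $m$ be its mass. Since $\int\psi(L)\,dQ'\le C_1$, we obtain

$$\int\psi(L)\,dQ'\ge\epsilon_1,\qquad P'(U)\le v_1,\qquad P'(U)<e^{\lambda r}P'(F). \tag{20}$$

The last two conditions exclude a point mass. Thus $P'$ has a log-concave density on a segment, which we parametrize by length.

Let $I(w)$ be the density of $P'$ at the point whose upper tail has mass $w$. The function $I$ is nonnegative and concave on $[0,1]$ (Bobkov 1996). We claim that

$$\min\{I(v_1),\,I(1-v_1)\}<\lambda v_1.$$

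Otherwise $I(w)\ge\lambda\min\{w,1-w,v_1\}$ for all $w$. Consider a finite union of intervals of mass $w\le v_1$. If it has a boundary point between the $v_1$ and $1-v_1$ quantiles, its boundary measure is at least $\lambda v_1\ge\lambda w$. If not, it misses that middle interval, whose mass is at least $1/2$. Its innermost boundary points in the two tails then contribute at least $\lambda w$ in total.

Apply this to the neighborhoods of $F$ within the segment, with radii between $0$ and $r$. Integration gives $P'(U)\ge e^{\lambda r}P'(F)$, contrary to (20). This proves the claim.

After reversing the segment if necessary, we have $I(v_1)<\lambda v_1$. Concavity then gives $I(w)\le\lambda w$ for $w\ge v_1$.

The measure $Q'/m$ is a normal distribution of unit variance conditioned on an interval. The increasing map $T$ that carries $\gamma$ to $Q'/m$ is therefore $1$-Lipschitz (Caffarelli 2000). Let $q$ be the density of the image of $P'$ under $T^{-1}$. Then $q/\gamma=mL\circ T$, and $q\le I(\bar q)\le\lambda\bar q$ wherever $\bar q\ge v_1$.

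Replace the upper tail of $q$ of mass $v_1$ by an exponential tail of rate $\lambda$ and the same mass. This gives a probability density in $\mathcal C$ within $L^1$-distance $2v_1$ of $q$. Since $\phi_M$ is $M$-Lipschitz,

$$\int\phi_M(L)\,dQ'=m\int\phi_M\Big(\frac q{m\gamma}\Big)\gamma\ \ge\ mJ(1/m)-2Mv_1\ \ge\ mJ(1)+g(1-m)-2Mv_1.$$

This says that $\int\psi(L)\,dQ'\le2Mv_1\le\epsilon_1/2$, which contradicts (20). □

### A.3 Proof of Proposition 3

Let $W$ be a standard Brownian motion in $\Re^k$. For an adapted absolutely continuous process $U$ with $U_0=0$, write $\|U\|^2=\mathrm E\int_0^1|\dot U_t|^2dt$. Föllmer's representation (see Lehec 2013) states that

$$D(\operatorname{law}(W_1+U_1)\|P_0)\le\|U\|^2/2.$$

It also states that every distribution of finite divergence is obtained with equality on some filtered probability space. Two such representations can be built with the same Brownian motion by the Yamada-Watanabe construction (Ikeda and Watanabe 1989, Section IV.1).

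The first step below is related to the Gaussian convexity result of Chen (2023). The variance decomposition in the second step is standard in stochastic localization (e.g., Klartag 2023).

*Proof. Step 1: the strongly log-concave case.* Let $Q$ have density $q$, with $\log q(z)+|z|^2/4$ concave. Put $f=\log(q/p_0)$, so that $f-|z|^2/4$ is concave. We show that

$$\operatorname{Var}_Q(f)\le4D(Q\|P_0). \tag{21}$$

Let $g$ be bounded with $\mathrm E_Q[g]=0$, and let $Q'=(1+tg)Q$ for small $t>0$. Let $U$ and $U'$ represent $Q$ and $Q'$ with equality. Define

$$\mathcal J(V)=\|V\|^2/2-\mathrm E f(W_1+V_1).$$

The representation gives $\mathcal J(V)\ge D(\operatorname{law}(W_1+V_1)\|Q)\ge0$. It also gives $\mathcal J(U)=0$ and $\mathcal J(U')=D(Q'\|Q)$. Since $\mathrm E|U_1-U_1'|^2\le\|U-U'\|^2$, concavity yields

$$0\le\mathcal J\big((1-\tau)U+\tau U'\big)\le\tau D(Q'\|Q)-\tfrac14\tau(1-\tau)\|U-U'\|^2.$$

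Divide by $\tau$ and let $\tau\to0$, to obtain $\|U-U'\|^2\le4D(Q'\|Q)$. The triangle inequality then gives

$$\sqrt{D(Q'\|P_0)}\le\sqrt{D(Q\|P_0)}+\sqrt{2D(Q'\|Q)}.$$

As $t\to0$,

$$2D(Q'\|Q)=t^2\mathrm E_Q[g^2]+O(t^3),\qquad D(Q'\|P_0)=D(Q\|P_0)+t\,\mathrm E_Q[gf]+O(t^2).$$

Squaring the inequality and comparing first-order terms gives $\mathrm E_Q[gf]\le2\sqrt{D(Q\|P_0)\,\mathrm E_Q[g^2]}$. Taking the supremum over $g$ proves (21).

*Step 2: the general case.* Let $\xi\sim P$ and $Y=\xi+N$, where $N$ is an independent standard normal vector. Let $P_y$ be the conditional law of $\xi$ given $Y=y$. Its density is proportional to $p(z)e^{-|z-y|^2/2}$. Under $P_0$, the corresponding conditional law $N_y$ is normal with mean $y/2$ and covariance $I/2$.

The function $\log(dP_y/dN_y)$ differs from $\ell$ by a constant depending on $y$. In the coordinates $\sqrt2(z-y/2)$, the law $N_y$ is standard normal and $P_y$ satisfies the assumption of Step 1. By (21) and the chain rule for the KL divergence,

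$$\mathrm E\operatorname{Var}(\ell(\xi)\mid Y)\le4\,\mathrm E\,D(P_Y\|N_Y)\le4D(P\|P_0).$$

Let $m(y)=\mathrm E[\ell(\xi)\mid Y=y]$. Differentiation gives $\nabla m(y)=\operatorname{Cov}_{P_y}(\xi,\ell(\xi))$. The inequality of Brascamp and Lieb (1976) gives $\operatorname{Cov}(P_y)\preceq I$, so $|\nabla m(y)|^2\le\operatorname{Var}_{P_y}(\ell)$.

Poincaré constants are subadditive under convolution, so that of $Y$ is at most $1+C_{\rm Poi}(P)$. Therefore

$$\operatorname{Var}_P(\ell)=\mathrm E\operatorname{Var}(\ell(\xi)\mid Y)+\operatorname{Var}m(Y)\le4\big(2+C_{\rm Poi}(P)\big)D(P\|P_0).\qquad\square$$

## References

Ambrosio, L., N. Gigli, G. Savaré. 2008. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser.

Ben-Tal, A., D. den Hertog, A. De Waegenaere, B. Melenberg, G. Rennen. 2013. Robust solutions of optimization problems affected by uncertain probabilities. *Management Science*, **59** 341-357.

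Bizeul, P., B. Klartag, J. Lehec. 2026. Presenting a proof of the Kannan-Lovász-Simonovits conjecture. arXiv:2610.05474.

Bobkov, S. 1996. Extremal properties of half-spaces for log-concave distributions. *Annals of Probability*, **24** 35-48.

Borell, C. 1975. The Brunn-Minkowski inequality in Gauss space. *Inventiones Mathematicae*, **30** 207-216.

Brascamp, H. J., E. H. Lieb. 1976. On extensions of the Brunn-Minkowski and Prékopa-Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, **22** 366-389.

Caffarelli, L. A. 2000. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Communications in Mathematical Physics*, **214** 547-563.

Campi, M. C., S. Garatti. 2008. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM Journal on Optimization*, **19** 1211-1230.

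Chen, W.-K. 2023. A Gaussian convexity for logarithmic moment generating functions with applications in spin glasses. Preprint.

Deo, A., K. Murthy. 2025. The scaling behaviors in achieving high reliability via chance-constrained optimization. arXiv:2504.07728.

Fradelizi, M., O. Guédon. 2004. The extreme points of subsets of s-concave probabilities and a geometric localization theorem. *Discrete and Computational Geometry*, **31** 327-335.

Grechuk, B., M. Zabarankin. 2026. Sharp Chebyshev inequalities for log-concave densities and distribution functions. arXiv:2612.03524.

Heinlein, M., T. Alamo, S. Lucia. 2024. On the risk levels of distributionally robust chance constrained problems. arXiv:2409.01177.

Hu, Z., L. J. Hong, A. M.-C. So. 2013. Ambiguous probabilistic programs. Optimization Online.

Huber, P. J. 1964. Robust estimation of a location parameter. *Annals of Mathematical Statistics*, **35** 73-101.

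Ikeda, N., S. Watanabe. 1989. *Stochastic Differential Equations and Diffusion Processes*, 2nd ed. North-Holland.

Jiang, R., Y. Guan. 2016. Data-driven chance constrained stochastic program. *Mathematical Programming*, **158** 291-327.

Klartag, B. 2023. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*.

Lehec, J. 2013. Representation formula for the entropy and functional inequalities. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, **49** 885-899.

Li, B., R. Jiang, J. L. Mathieu. 2019. Ambiguous risk constraints with moment and unimodality information. *Mathematical Programming*, **173** 151-192.

Lovász, L., M. Simonovits. 1993. Random walks in a convex body and an improved volume algorithm. *Random Structures and Algorithms*, **4** 359-412.

Marsiglietti, A., P. Pandey. 2021. On the equivalence of statistical distances for isotropic convex measures. arXiv:2112.09009.

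McCann, R. J. 1997. A convexity principle for interacting gases. *Advances in Mathematics*, **128** 153-179.

Meckes, E. S., M. W. Meckes. 2014. On the equivalence of modes of convergence for log-concave measures. In *Geometric Aspects of Functional Analysis*, Springer. arXiv:1312.3094.

Milman, E. 2009. On the role of convexity in isoperimetry, spectral gap and concentration. *Inventiones Mathematicae*, **177** 1-43.

Nazarov, F., M. Sodin, A. Volberg. 2003. The geometric Kannan-Lovász-Simonovits lemma, dimension-free estimates for the distribution of the values of polynomials, and the distribution of the zeros of random analytic functions. *St. Petersburg Mathematical Journal*, **14** 351-366.

Shapiro, A. 2017. Distributionally robust stochastic programming. *SIAM Journal on Optimization*, **27** 2258-2275.

Strassen, V. 1965. The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, **36** 423-439.
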